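\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ra}{\bm{\rho}_\alpha}
\newcommand{\rbar}{\bar{\rho}_\alpha}
\newcommand{\lam}{\lambda_{\mathbf{Q}}}

\title{\LARGE A short convergence proof for $\alpha$-centrality
weighted consensus\\ in undirected asymmetric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centrality-weighted consensus lets a network agree on an average in
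which influential nodes count more. Montijano, Oliva and Gasparri
proved that this average can be reached while the $\alpha$-centrality
is still being estimated. In this paper, we give a short proof of
their theorem under the original assumptions: a fixed connected
undirected graph, a small enough consensus step, non-negative and
possibly asymmetric influence weights with spectral radius below
$1/\alpha$, and a non-negative, nonzero importance vector. The proof
consists of one summation by parts and one geometric series, which
serve both consensus stages of the protocol. It needs no separate
analysis of the average and of the disagreement, no lemma on vanishing
inputs, and no preliminary positivity lemma. It also shows that the
whole protocol converges exponentially.
\end{abstract}

\section{Introduction}\label{sec:intro}
When the agents of a network pool their opinions, it is natural to
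weight each agent by its importance. For asymmetric interactions, a
standard measure of importance is the
$\alpha$-centrality~\cite{Bonacich}. This measure depends on the whole
network, so an agent does not know its own weight at the outset.

In~\cite{MOG}, Montijano, Oliva and Gasparri propose a protocol that
estimates the centrality and the weighted average at the same time.
Their main result, \cite[Theorem~2]{MOG}, gives the limits of all its
variables. The proof first shows that a denominator is eventually
positive. It then takes the two consensus stages in turn, writes each
target as a series, expands the consensus matrix in eigenvectors, and
removes the remainder with a convolution lemma from~\cite{Robust}.

The shortest alternative that we know in the literature goes through
dynamic average consensus~\cite{Spanos,Zhu}, since both stages are
instances of it; for the last stage this is noted
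in~\cite[Remark~2]{MOG}. The work then moves to the tracking theorem
being cited, whose usual time-domain proof has three steps: the average
of the state equals that of the input; the disagreement obeys a
contracting recursion; and a contraction with a vanishing input tends
to zero. In~\cite{Kia,Moradian}, the split into average and
disagreement is developed for more general inputs and for delays.
In~\cite{Popescu}, it is used for time-varying averaging with summable
perturbations.

In this work, we avoid these three steps. We move the time difference
from the input onto the powers of the consensus matrix, where it
telescopes, and we carry a geometric rate through the protocol, so that
the only estimate left is a geometric series. The tools are classical.
The rearrangement is Abel's summation by parts, as in the proof of
Mertens' theorem on Cauchy products~\cite[Theorem~3.50]{Rudin}. It is
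the time-domain form of the transfer function viewpoint
of~\cite{Spanos,VanScoy}. Passing geometric bounds from one recursion
to the next is familiar from gradient tracking~\cite{Nedic}. We do not
claim the tracking property in Lemma~\ref{lem} as a new fact.

The contribution is twofold: i) a short, self-contained proof
of~\cite[Theorem~2]{MOG} under its original assumptions; ii) from the
same argument, an exponential rate for every variable of the protocol,
whereas~\cite{MOG} gives a rate for the centrality estimate alone.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:estimation} treats the centrality estimate and, for
completeness, recovers~\cite[Theorem~1]{MOG}.
Section~\ref{sec:consensus} proves the main theorem, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}
There are $N$ agents on a fixed connected undirected graph with
Laplacian $L$. The influence matrix $\W\in\mathbb{R}^{N\times N}$ is
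non-negative and supported on the edges, and it need not be symmetric.
The importance vector $\bz\in\mathbb{R}^N$ is non-negative and nonzero.

We write $\one$ for the vector of ones, $\J=\one\one^T/N$ for the
averaging matrix, $\rho(\cdot)$ for the spectral radius, and
$\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A
sequence is $O(r^t)$ if its norm is at most $Cr^t$ for all $t$, with
$C$ independent of $t$. We take $0^0=1$. By Gelfand's
formula~\cite[Section~5.6]{Horn}, every square matrix $\mathbf{M}$
satisfies
\begin{equation}\label{eq:gelfand}
\mathbf{M}^t=O(r^t)\qquad\text{for every } r>\rho(\mathbf{M}).
\end{equation}

\begin{assumption}\label{ass:alpha}
It holds that $\alpha>0$ and $\alpha\rho(\W)<1$.
\end{assumption}

The $\alpha$-centrality is then the vector
\begin{equation}\label{eq:centrality}
\ra=(\I-\alpha\W^T)^{-1}\bz=\sum_{k=0}^{\infty}(\alpha\W^T)^k\bz .
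\end{equation}
Its entries satisfy $\rho_i\ge z_i$, so their average
$\rbar=\one^T\ra/N$ is positive.

The agents average their values with the matrix $\Q=\I-\varepsilon L$,
which is symmetric and satisfies $\Q\one=\one$. As in~\cite{MOG}, the
step $\varepsilon>0$ is small enough for the following to hold.

\begin{assumption}\label{ass:Q}
The largest modulus $\lam$ of an eigenvalue of $\Q$ on $\one^\perp$
satisfies $\lam<1$.
\end{assumption}

Since $\Q^t-\J$ vanishes on $\one$ and equals $\Q^t$ on $\one^\perp$,
we have the usual bound for static consensus,
\begin{equation}\label{eq:static}
\|\Q^t-\J\|\le\lam^t,\qquad t\ge0 .
\end{equation}

\section{Distributed Estimation of the Centrality}
\label{sec:estimation}
The agents estimate $\ra$ with the iteration
\begin{equation}\label{eq:estimator}
\bc(t+1)=\alpha\W^T\bc(t)+\bz .
\end{equation}
Because $\ra$ is a fixed point of this iteration,
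\begin{equation}\label{eq:error}
\bc(t)-\ra=(\alpha\W^T)^t\,(\bc(0)-\ra).
\end{equation}
This standard identity is all that the main theorem needs from the
present section. It also gives the error bound of~\cite{MOG}.

\begin{theorem}[Theorem~1 in~\cite{MOG}]\label{thm:estimation}
Under Assumption~\ref{ass:alpha}, there is a vector norm
$\|\cdot\|_{\W}$ whose induced matrix norm satisfies
$\kappa:=\alpha\|\W\|_{\W}<1$. For any such norm there is $\gamma>0$
such that, for all $\bc(0)$, $\bz$ and $t\ge0$,
\begin{equation}\label{eq:bound}
\|\bc(t)-\ra\|\le\gamma\,\frac{(2-\kappa)\kappa^t}{1-\kappa}
\max(\|\bc(0)\|_{\W},\|\bz\|_{\W}).
\end{equation}
In particular, $\bc(t)\to\ra$.
\end{theorem}
\begin{proof}
For $\alpha\rho(\W)<r<1$, the classical choice
$\|\bv\|_{\W}=\sup_{k\ge0}r^{-k}\|(\alpha\W)^k\bv\|$ of~\cite{Rota} is
finite by Eq.~\eqref{eq:gelfand} and gives $\kappa\le r$.

For any norm with $\kappa<1$, equivalence of norms gives
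$\|(\alpha\W^T)^t\|=\|(\alpha\W)^t\|\le C_1\kappa^t$. Since $\ra$ is
linear in $\bz$, also
$\|\bc(0)-\ra\|\le C_2\max(\|\bc(0)\|_{\W},\|\bz\|_{\W})$. As
$(2-\kappa)/(1-\kappa)\ge1$, Eq.~\eqref{eq:error} yields the claim with
$\gamma=C_1C_2$.
\end{proof}

For symmetric $\W$ and the Euclidean norm, one can take $C_1=1$ and
$C_2=1+1/(1-\kappa)$, so Eq.~\eqref{eq:bound} holds with $\gamma=1$.

\section{Centrality-Weighted Consensus}\label{sec:consensus}
Given initial values $\bx(0)\in\mathbb{R}^N$, the agents seek to agree
on
\begin{equation}\label{eq:target}
x^*=\frac{\ra^T\bx(0)}{\ra^T\one}
=\frac1N\sum_{i=1}^N\frac{\rho_i}{\rbar}\,x_i(0).
\end{equation}
This is the plain average of the numbers $x_i(0)+\gamma_i$, where
$\gamma_i=(\rho_i/\rbar-1)\,x_i(0)$. Let
$\bm{\gamma}=[\gamma_1,\dots,\gamma_N]^T$, and write
$\Delta\bv(t)=\bv(t)-\bv(t-1)$ for any sequence $\bv$. The protocol
of~\cite{MOG} is
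\begin{subequations}\label{eq:protocol}
\begin{align}
\bc(t+1)&=\alpha\W^T\bc(t)+\bz,\\
\bar{\bc}(t+1)&=\Q\bar{\bc}(t)+\Delta\bc(t+1),\label{eq:cbar}\\
y_i(t+1)&=\left(\frac{c_i(t+1)}{\bar c_i(t+1)}-1\right)x_i(0),
\label{eq:y}\\
\bx(t+1)&=\Q\bx(t)+\Delta\by(t+1),\label{eq:x}
\end{align}
\end{subequations}
started from $\bc(0)=\bar{\bc}(0)=\bz$ and $\by(0)=\mathbf{0}$. As
in~\cite{MOG}, an agent with $\bar c_i(t+1)=0$ skips Eq.~\eqref{eq:y}
and sets $y_i(t+1)=y_i(t)$.

Eqs.~\eqref{eq:cbar} and~\eqref{eq:x} have the same form. The next
proof compares such a recursion with the static consensus that would be
run if the final value of the input were known from the start.

\begin{lemma}\label{lem}
Let Assumption~\ref{ass:Q} hold, let $\lam<r<1$, and let
\begin{equation*}
\bu(t+1)=\Q\bu(t)+\Delta\bv(t+1),\qquad\bu(0)=\bv(0).
\end{equation*}
If $\bv(t)=\bv^*+O(r^t)$, then $\bu(t)=\J\bv^*+O(r^t)$.
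\end{lemma}
\begin{proof}
Put $\D_0=\I$ and $\D_k=\Q^k-\Q^{k-1}$ for $k\ge1$. Unrolling the
recursion and collecting the coefficient of each $\bv(t-k)$,
\begin{equation}\label{eq:abel}
\bu(t)=\Q^t\bv(0)+\sum_{k=0}^{t-1}\Q^k\Delta\bv(t-k)
=\sum_{k=0}^{t}\D_k\bv(t-k).
\end{equation}
The coefficients $\D_0,\dots,\D_t$ add up to $\Q^t$, and
$\|\D_k\|\le2\lam^{k-1}$ for $k\ge1$ by Eq.~\eqref{eq:static}. Hence,
if $\|\bv(t)-\bv^*\|\le Cr^t$ for all $t$,
\begin{equation}\label{eq:geometric}
\begin{aligned}
\|\bu(t)-\Q^t\bv^*\|&\le\sum_{k=0}^{t}\|\D_k\|\,Cr^{t-k}\\
&\le\Big(1+\frac{2}{r-\lam}\Big)Cr^t .
\end{aligned}
\end{equation}
Finally, $\Q^t\bv^*=\J\bv^*+O(r^t)$ by Eq.~\eqref{eq:static}.
\end{proof}

\begin{theorem}[Theorem~2 in~\cite{MOG}, with a rate]\label{thm:main}
Let $\W$ and $\bz\ne\mathbf{0}$ be non-negative, and let
Assumptions~\ref{ass:alpha} and~\ref{ass:Q} hold. For every $\bx(0)$,
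the protocol in Eq.~\eqref{eq:protocol} satisfies, as $t\to\infty$,
\begin{equation}\label{eq:limits}
\begin{aligned}
\bc(t)&\to\ra, & \Delta\bc(t)&\to\mathbf{0}, &
\bar{\bc}(t)&\to\rbar\one,\\
\by(t)&\to\bm{\gamma}, & \Delta\by(t)&\to\mathbf{0}, &
\bx(t)&\to x^*\one .
\end{aligned}
\end{equation}
Moreover, all six errors are $O(r^t)$ for every $r$ such that
\begin{equation}\label{eq:rate}
\max(\alpha\rho(\W),\lam)<r<1 .
\end{equation}
\end{theorem}
\begin{proof}
Fix such an $r$. By Eqs.~\eqref{eq:gelfand} and~\eqref{eq:error},
$\bc(t)=\ra+O(r^t)$. Lemma~\ref{lem} with $\bu=\bar{\bc}$ and
$\bv=\bc$ gives $\bar{\bc}(t)=\rbar\one+O(r^t)$.

Since $\rbar>0$, Eq.~\eqref{eq:y} is skipped only finitely often, and
the map $(a,b)\mapsto a/b$ is Lipschitz near $(\rho_i,\rbar)$.
Therefore $\by(t)=\bm{\gamma}+O(r^t)$, as finitely many initial terms
affect only the constant.

Lemma~\ref{lem} with $\bu=\bx$ and $\bv(t)=\bx(0)+\by(t)$ now gives
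\begin{equation*}
\bx(t)=\J(\bx(0)+\bm{\gamma})+O(r^t)=x^*\one+O(r^t).
\end{equation*}
Each of $\Delta\bc(t)$ and $\Delta\by(t)$ is the difference of two
consecutive errors, and so is $O(r^t)$ as well.
\end{proof}

Two remarks describe the reach of the argument.

\begin{remark}[Role of the assumptions]
The only property of $\Q$ that was used is Eq.~\eqref{eq:static}, and
an extra constant factor there changes only the constants in the proof.
Theorem~\ref{thm:main} thus holds for any matrix with
$\Q^t=\J+O(\lambda^t)$, $0<\lambda<1$, with $\lambda$ in place of
$\lam$. Neither symmetry nor non-negative entries are needed. The
latter matters for the range $0<\varepsilon<2/N$ suggested
in~\cite{MOG}. On the complete graph with $N\ge3$ and
$1/(N-1)<\varepsilon<2/N$, Assumption~\ref{ass:Q} holds with
$\lam=|1-\varepsilon N|$, but the diagonal of $\Q$ is negative. The
comparison argument of~\cite[Lemma~1]{MOG} relies on non-negative
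entries, while the proof above covers this case unchanged.
\end{remark}

\begin{remark}[Sharpness of the rate]
In general, $r$ cannot be taken below either term of the maximum in
Eq.~\eqref{eq:rate}. Let $\W$ be the adjacency matrix of a connected
$d$-regular graph, $d\ge1$, and let $\bz=\one$. Then $\rho(\W)=d$ and
\begin{equation*}
\bc(t)-\ra=-\frac{(\alpha d)^{t+1}}{1-\alpha d}\,\one .
\end{equation*}
Also $\bar{\bc}(t)=\bc(t)$, so $\by(t)=\mathbf{0}$ and
$\bx(t)=\Q^t\bx(0)$. If $\bx(0)$ is a unit eigenvector of $\Q$ for an
eigenvalue of modulus $\lam$, then $\|\bx(t)-x^*\one\|=\lam^t$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The convergence theorem of~\cite{MOG} for $\alpha$-centrality weighted
consensus has been derived, under its original assumptions, from the
identity in Eq.~\eqref{eq:abel} and the geometric series in
Eq.~\eqref{eq:geometric}. The same two lines handle both consensus
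stages. The eventual positivity of the denominators follows from their
convergence, and an exponential rate for the whole protocol is obtained
along the way.

\end{document}
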